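\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[3]
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
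\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Incoherence from an Eigenvalue Gap: Sharp Exponents for Robust Projection with Toeplitz Lag-Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much incoherence an eigenvalue gap forces on the dominant subspace of a Toeplitz matrix, such as the lag-covariance matrix of a stationary time-series. Let the matrix have size $M$, fix the rank $r$, and suppose that the $r^{th}$ eigenvalue is at least $g$ times the next one, both measured from the smallest eigenvalue. If $g\le 2$, the subspace can contain a vector with two non-zero elements. If $g>2$, its vectors obey $\|\bu\|_p\le C(r,g,p)M^{1/p-1/2}\|\bu\|_2$ for $2<p<1/\theta$, where $\theta=\frac1\pi\arcsin\frac1{2g-1}$, and an explicit example violates this bound at $p=1/\theta$. No signal model, frequency separation or bound on the condition number is assumed. The result gives the limits of Robust Projection based anomaly Extraction (RPE) on such subspaces in the noiseless model. For $g>2$, the coherence condition of RPE certifies $M^{1-2\theta+o(1)}$ anomalies in the worst case. Its closed-form step actually handles $M^{(1-2\theta)/(1-\theta)+o(1)}$ anomalies of equal magnitude and no more, while $\ell_1$ projection handles $\Theta(M)$.
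\end{abstract}

\section{Introduction}
A common way to find anomalies in a time-series is to learn a low dimensional subspace which describes its normal windows, and to examine what is left when a new window is projected into it. The RPE algorithm of Rahmani, Deoras and Callot \cite{rpe} makes this projection robust, so that one anomaly does not distort the residuals of the other time-stamps. Its guarantees require the subspace to be incoherent with the standard basis.

The user does not choose this subspace. It is spanned by the leading eigenvectors of the covariance of the trajectory matrix, and the evidence for using it is that the eigenvalues drop quickly \cite[Fig.~1]{rpe}. This raises two questions:
\\
\textbf{(a)} Does a drop in the eigenvalues make the learned subspace incoherent?
\\
\textbf{(b)} If only the size of the drop is known, how far can the guarantees of \cite{rpe} be improved?

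For a general covariance matrix the eigenvalues say nothing about the eigenvectors. We show that for a Toeplitz matrix they say a great deal. In the following summary $M$ is the window size, the rank $r$ and the gap $g$ (Definition \ref{def:gap}) are fixed, and
\begin{equation}
\theta=\theta(g)=\frac1\pi\arcsin\frac{1}{2g-1}\:.
\end{equation}
$\bullet$ There is a threshold at $g=2$. At or below it, the dominant subspace of a Toeplitz matrix can be so coherent that no algorithm locates a single anomaly. Above it, every leverage score of the subspace is at most $M^{2\theta-1+o(1)}$, which is $O(M^{-0.78})$.
\\
$\bullet$ For $g>2$ and $p>2$, the normalized $\ell_p$-norm and $\ell_2$-norm are uniformly equivalent on these subspaces if and only if $p<1/\theta$. The extremal example is the covariance of a periodic or almost periodic background in stationary noise.
\\
$\bullet$ For $g>2$ and in the noiseless model of \cite{rpe}, we find the exact worst-case exponent of the number of anomalies certified by each of its two lemmas. We also find the exponent which each of its two projection methods really attains (for the closed-form method, with anomalies of equal magnitude). The four exponents are different.

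\subsection{Definitions and notation}
Vectors in $\mathbb{C}^M$ are indexed by $0,\dots,M-1$. The standard basis vectors are $\be_j$ and the all-ones vector is $\one$. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\dots\ge\lambda_M$, its spectral norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite (PSD) order. The letters $c$ and $C$ denote positive constants which may change from line to line and never depend on $M$.

\begin{definition}\label{def:gap}
A Hermitian matrix has \emph{gap $g$ at rank $r$} if $\lambda_r>\lambda_{r+1}$ and
$$\lambda_r-\lambda_M\ge g\,(\lambda_{r+1}-\lambda_M)\:.$$
Its \emph{dominant subspace} $\calU$ is the span of its first $r$ eigenvectors.
\end{definition}

\noindent
For a PSD matrix and $g>1$, it suffices that $\lambda_r>0$ and $\lambda_r\ge g\lambda_{r+1}$. Adding white noise changes neither the gap nor $\calU$. Let $\bU$ be an orthonormal basis of $\calU$, taken real if the matrix is real, and let $\bP=\bU\bU^*$. The diagonal elements of $\bP$ are the leverage scores. The coherence measures of \cite{rpe} are
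$$
\mu^2(\bU)=\frac1r\max_j \bP_{jj}\:,\qquad
\gamma(\bU)=\max_{0\ne\bu\in\calU}\frac{\|\bu\|_2}{\|\bu\|_1}\:,\qquad
\kappa(\bU)=\mu(\bU)\gamma(\bU)\:.
$$

The unit circle $\TT$ carries the uniform probability measure $d\xi$, and $F_L(\xi)=\sum_{|k|<L}(1-|k|/L)\xi^k$ is the Fej\'er kernel. We write $\hat\bx(z)=\sum_j\bx(j)z^j$ and $\bff_\xi=(\bar\xi^{\,j})_{j<M}$, so that $\hat\bx(\xi)=\bff_\xi^*\bx$. For a positive measure $\nu$ on $\TT$, let $\bT[\nu]=\int\bff_\xi\bff_\xi^*\,d\nu$. Carath\'eodory's theorem \cite{gs} states that every PSD Toeplitz matrix has this form, and that $\nu$ can be taken to have exactly $k$ atoms if the rank is $k<M$.

\section{Related Work}
We are not aware of an earlier result which derives a coherence bound that decays with $M$ from the eigenvalues of an arbitrary Toeplitz matrix. Two lines of work are close.

\subsection{Incoherence of trajectory subspaces}
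Incoherence is a standard hypothesis in robust Hankel matrix recovery \cite{chenchi,cai}. For an exact sum of undamped sinusoids it follows from frequency separation \cite{chenchi}, and pointwise bounds without separation are also known \cite{erdelyi,ostrovskii,zhang}. These results concern exactly finite rank, which corresponds to $g=\infty$.

For a finite gap one would normally use perturbation theory. Bounds on principal angles \cite{dk,nekrutkin} control each element of an eigenvector up to an error of the order of the inverse gap, which does not decrease with $M$. Deterministic element-wise bounds \cite{fan} require the absolute row sums of the perturbation to be small compared with the eigenvalue separation. For a Toeplitz matrix these sums can be $\sqrt M$ times the spectral norm.

\subsection{Toeplitz operators and prediction theory}
Power-type estimates are known for objects attached to well-conditioned Toeplitz operators. Denisov \cite{denisov} bounds the growth of orthogonal polynomials whose weight is bounded above and below. Bessonov \cite{bessonov} shows that the Hamiltonian of an even sampling measure is a Muckenhoupt weight. These are the closest predecessors of Lemma \ref{lm:core}. They do not concern eigenvectors or isolated eigenvalues.

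Several of our tools are borrowed. The duality step in Lemma \ref{lm:core} is the argument of Helson and Szeg\H{o} \cite{hs} on the angle between past and future, in the quantitative form associated with Cotlar and Sadosky \cite{cs}. Lemma \ref{lm:split} uses Gallagher's proof of the large sieve \cite{gallagher} and a product filter of the kind used by Juditsky and Nemirovski \cite{jn}. Averaging over translates is also used in \cite{ostrovskii}. Our example is suggested by the classical eigen-sequences of the Hilbert matrix, which have eigenvalue $\pi/\sin\pi\theta$ \cite{rosenblum}.

\section{Motivation: the problem of a learned subspace}\label{sec:motiv}
As in Lemmas 1 and 2 of \cite{rpe}, a window is modeled as
\begin{equation}\label{eq:model}
\bx=\bU\ba+\bs\:,
\end{equation}
where the sparse vector $\bs$ holds the anomalies. Suppose $\bU$ is learned from the PSD Toeplitz matrix
\begin{equation}\label{eq:corner}
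\bI+\be_0\be_{M-1}^T+\be_{M-1}\be_0^T\:.
\end{equation}
Its eigenvalues are $2,1,\dots,1,0$, so it appears to show one clear component above a flat noise floor. However, that component is $\be_0+\be_{M-1}$. The window
$$\tau\be_{M-1}=\tau(\be_0+\be_{M-1})-\tau\be_0$$
has two explanations with one anomaly each. No algorithm can decide whether the newest time-stamp is corrupted, however large $\tau$ is. We will see that this example has the largest gap for which such a failure can occur in arbitrarily long windows.

\begin{remark}\label{rm:toep}
Let $\bX$ be the trajectory matrix, whose columns are the windows of the training series. Then $\mathbb{E}[\bX\bX^T]$ is Toeplitz if the series is stationary. The matrix $\bX\bX^T$ itself is Toeplitz if the series is padded with $M-1$ zeros at each end. Some such assumption is necessary: the unpadded series $2^{-k}$ has rank one and a coherent subspace.

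Conversely, every real positive definite Toeplitz matrix $(c_{j-k})$ is $\bX\bX^T$ for a padded real series. Indeed, for large $n$ the matrix with elements $c_{j-k}/(1-|j-k|/n)$ is still positive definite, so it equals $\bT[\nu]$ for a symmetric $\nu$. The Fej\'er--Riesz factor of $F_n*\nu$ is the required series. After adding $\bI$, all our examples therefore come from finite training series.
\end{remark}

\section{Main Results}
We first give the upper bound and the matching examples. We then apply them to RPE and describe the steps of the proof. All proofs are in the appendix.

\subsection{The threshold and the exponent}
\begin{theorem}\label{thm:upper}
Let $r\ge1$, $g>2$ and $2<p<1/\theta(g)$. There is a constant $C=C(r,g,p)$ with the following property. If a Hermitian Toeplitz matrix of size $M>r$ has gap $g$ at rank $r$, then every $\bu$ in its dominant subspace satisfies
\begin{equation}\label{eq:flat}
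\|\bu\|_p\le C\,M^{1/p-1/2}\,\|\bu\|_2\:.
\end{equation}
\end{theorem}

\noindent
Up to the constant, (\ref{eq:flat}) is the value attained by $\one$, which is the smallest possible. The ratio $\lambda_1/\lambda_r$ is unrestricted, and the matrix need not be close to a low rank Toeplitz matrix. The next theorem shows that neither the range of $p$ nor the range of $g$ can be enlarged.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and let $M$ be even and sufficiently large.
\\
(a) For every $g>2$ there is a real PSD Toeplitz matrix with gap $g$ at rank $r$ whose dominant subspace contains a unit vector $\bu$ with
\begin{equation}\label{eq:profile}
\bu(j)=\bu(M-1-j)\ge\frac{c(g)}{\sqrt M}\left(\frac{M}{j+1}\right)^{\theta}\:,\qquad 0\le j<M/2\:.
\end{equation}
In particular, $\|\bu\|_p\ge c\,M^{1/p-1/2}(\log M)^\theta$ for $p\ge1/\theta$.
\\
(b) There is a real PSD Toeplitz matrix with gap $2$ at rank $r$ whose dominant subspace contains $\be_0+\be_{M-1}$.
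\end{theorem}

\noindent
The transition is discontinuous. With gap $2$, the bound (\ref{eq:flat}) fails for every $p>2$. With any larger gap, it holds for all $2<p\le\pi/\arcsin(1/3)=9.24\ldots$.

\subsection{The number of anomalies which can be removed}
Two projection methods are analyzed in \cite{rpe}. The first minimizes $\|\bx-\bU\dot\ba\|_1$ over $\dot\ba$. The second is closed-form: it discards the $n_s$ largest elements of $|\bx-\bP\bx|$ and applies least squares to the remaining time-stamps. For the model (\ref{eq:model}), define $m_1,\dots,m_4$ as the largest integers $m$ with the following properties.
\\
$\bullet$ $m_1$: the condition $2rm\,\mu^2(\bU)\le1$ of \cite[Lemma 2]{rpe} holds.
\\
$\bullet$ $m_2$: the conclusion of that lemma holds. That is, whenever there are at most $m$ anomalies and they have equal magnitude, $|\bx-\bP\bx|$ is larger at each corrupted time-stamp than at each clean one.
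\\
$\bullet$ $m_3$: the condition $2m\sqrt r\,\kappa(\bU)<1$ of \cite[Lemma 1]{rpe} holds.
\\
$\bullet$ $m_4$: whenever there are at most $m$ anomalies, of any magnitudes, $\ba$ is the unique $\ell_1$ minimizer.

\begin{corollary}\label{cor:rpe}
Fix $r\ge1$ and $g>2$. Let $m_i^\star$ be the minimum of $m_i$ over all real symmetric Toeplitz matrices of size $M$ with gap $g$ at rank $r$. As $M\to\infty$ through even values,
$$
m_1^\star=M^{1-2\theta+o(1)},\qquad
m_2^\star=M^{\frac{1-2\theta}{1-\theta}+o(1)},\qquad
m_3^\star=M^{1-\theta+o(1)},\qquad
m_4^\star=\Theta(M)\:.
$$
Moreover, for the matrix constructed in Theorem \ref{thm:lower}(a), there is an $m\le CM^{(1-2\theta)/(1-\theta)}$ such that equal anomalies on the last $m$ time-stamps prevent the closed-form method from recovering $\ba$, for every choice of $n_s$.
\end{corollary}

\noindent
As $g$ decreases to $2$, the four exponents tend to $0.784$, $0.879$, $0.892$ and $1$, to three decimals. For $g\le2$, Theorem \ref{thm:lower}(b) and Section \ref{sec:motiv} show that one anomaly can defeat every method. For $g>2$, both lemmas of \cite{rpe} can thus be improved by a power of $M$ on this class of subspaces. However, no analysis can give the closed-form method the tolerance of the $\ell_1$ program which it replaces.

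\subsection{Why a gap gives incoherence}
The exponent comes from the following lemma. It says that the solutions of a well-conditioned Toeplitz system with a sinusoidal right-hand side are controlled by one number, the correlation under $\bG^{-1}$ between the two ends of the window. Throughout, $q=p/(p-1)$.

\begin{lemma}\label{lm:core}
Let $\bG$ be a Toeplitz matrix with $a\bI\preceq\bG\preceq b\bI$, where $a>0$. Let $\eta>0$ and let $L$ be an integer with $\eta M\le L\le M/2$. Suppose that the principal submatrix of $\bG^{-1}$ on the first $L$ and last $L$ indices has condition number at most $(1+\varrho)/(1-\varrho)$, where $0<\varrho<1$. If $2<p<\pi/\arcsin\varrho$, then for every $\zeta\in\TT$ the vector $\bv=\bG^{-1}\bff_\zeta$ satisfies
$$\|\hat\bv\|_{L^q}\le C(a,b,\eta,\varrho,p)\,M^{1/p}\:.$$
\end{lemma}

An eigenvector solves a singular and generally indefinite system, so Lemma \ref{lm:core} does not apply to it directly. We repair the system without losing the Toeplitz structure. The first step separates out the very large eigenvalues.

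\begin{lemma}\label{lm:split}
Let $\bT$ be a PSD Toeplitz matrix with $\lambda_{r+1}\le1$ and $M\ge1680\,r^2$. Then $\bT=\bT'+\bT''$, where both terms are PSD Toeplitz, $\|\bT'\|\le80$, and the following holds. Every $\bx$ with $\max_\TT|\hat\bx|\le\sqrt M$ can be written as $\bx'+\bx''$ with $\|\bx'\|_2\le C(r)$ and $(\bx'')^*\bT''\bx''\le C(r)$.
\end{lemma}

The remaining large eigenvalues are covered by a Toeplitz matrix of bounded trace. The factor $2$ in Lemma \ref{lm:two} is the source of the threshold.

\begin{lemma}\label{lm:env}
Let $2<p<\infty$, $\|\by\|_2\le1$ and $\|\hat\by\|_{L^q}\le KM^{1/p-1/2}$. For every $\epsilon>0$ there is a PSD Toeplitz matrix $\bN$ with $\by\by^*\preceq\epsilon\bI+\bN$ and $\tr\bN\le C(K,p,\epsilon)$.
\end{lemma}

\begin{lemma}\label{lm:two}
Let $\bT'$ be a PSD Toeplitz matrix with $\lambda_{r+1}\le1$ and $\|\bT'\|\le80$. For every $\epsilon>0$ there is a PSD Toeplitz matrix $\bN$ with $\bT'\preceq(2+\epsilon)\bI+\bN$ and $\tr\bN\le C(r,\epsilon)$.
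\end{lemma}

\noindent
When $g>2$, these lemmas give (\ref{eq:flat}) for some $p>2$. That weak estimate allows us to replace $2+\epsilon$ by $1+\epsilon$, and a second application of Lemma \ref{lm:core} then reaches every $p<1/\theta$.

\section{Conclusion}
At fixed rank, an eigenvalue gap forces the dominant subspace of a Toeplitz matrix to be incoherent exactly when the gap exceeds $2$. Beyond this threshold, the exponent $\theta(g)$ determines the worst-case coherence and the number of equal anomalies which the closed-form step of RPE can remove in the noiseless model. The results are asymptotic in the window size, and the constants have not been optimized. We have not determined whether the factors $M^{o(1)}$ in Corollary \ref{cor:rpe} can be replaced by constants.

\newpage
\subsection*{Proofs of the theoretical results}

\noindent\textbf{Proof of Lemma \ref{lm:core}}\\
Conjugating $\bG$ by $\mathrm{diag}(\zeta^j)$ preserves the hypotheses and rotates $\hat\bv$. We may therefore take $\zeta=1$ and $\bv=\bG^{-1}\one$.

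\emph{Step 1: a measure which represents $\bG^{-1}$.}
Let $\alpha_0=1/(\one^*\bG^{-1}\one)\ge a/M$. The Toeplitz matrix $\bG-\alpha_0\one\one^*$ is PSD, and its kernel is spanned by $\bv$. By Carath\'eodory's theorem,
$$\bG=\sum_{k=0}^{M-1}\alpha_k\bff_{\xi_k}\bff_{\xi_k}^*\:,\qquad \alpha_k>0\:,\quad \xi_0=1\:,\quad\hat\bv(\xi_k)=0\ \text{ for }k\ge1\:.$$
The nodes $\xi_k\in\TT$ are distinct because $\bG$ is invertible. The polynomial $V(z)=(1-z)\hat\bv(z)=\sum_{i=0}^MV_iz^i$ vanishes at all $M$ nodes, so $V_0\ne0$ and $V_M\ne0$.

For each node $\xi$, define $\bl_\xi$ by $\hat\bl_\xi(z)=V(z)/(1-\bar\xi z)$. Up to scaling, these vectors form the basis dual to the $\bff_{\xi_k}$. Hence
\begin{equation}\label{eq:inv}
\bG^{-1}=\int\bl_\xi\bl_\xi^*\,d\sigma(\xi)\:,
\end{equation}
where $\sigma$ has mass $\alpha_k^{-1}|\hat\bl_{\xi_k}(\xi_k)|^{-2}$ at $\xi_k$. Since $\bl_1=\bv$ and $\hat\bv(1)=1/\alpha_0$, we have $\sigma(\{1\})=\alpha_0\ge a/M$.

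\emph{Step 2: the two ends of the window become past and future.}
Let $\bx$ and $\by$ be supported on the first and last $L$ indices respectively. Normalize them so that $\bx^*\bG^{-1}\bx=\by^*\bG^{-1}\by=1$ and $t=\bx^*\bG^{-1}\by\ge0$. Since $\|\bx+\by\|_2=\|\bx-\by\|_2$, the bound on the condition number gives $(1+t)/(1-t)\le(1+\varrho)/(1-\varrho)$. Thus $t\le\varrho$.

At every node $\xi$,
$$\bl_\xi(j)=\sum_{i\le j}V_i\xi^{i-j}=-\sum_{i>j}V_i\xi^{i-j}\:.$$
For $j<L$, the first expressions span the same space as $1,\xi^{-1},\dots,\xi^{-(L-1)}$, because $V_0\ne0$. For $j\ge M-L$, the second expressions span the same space as $\xi,\dots,\xi^L$, because $V_M\ne0$. Taking $A=\bx^*\bl_\xi$ and $B=\by^*\bl_\xi$ in (\ref{eq:inv}), we obtain
\begin{equation}\label{eq:angle}
2\Big|\int A\bar B\,d\sigma\Big|\le\varrho\int\big(|A|^2+|B|^2\big)\,d\sigma
\end{equation}
whenever the frequencies of $A$ lie in $(-L,0]$ and those of $B$ lie in $[1,L]$.

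Smoothing removes the restriction on the degrees. Let $\omega=F_L*\sigma$. For any trigonometric polynomials $A$ and $B$,
$$\int A\bar B\,\omega\,d\xi=\frac1L\sum_I\int A_I\overline{B_I}\,d\sigma\:.$$
Here $I$ runs over all sets of $L$ consecutive integers, and $A_I$ is the part of $A$ with frequencies in $I$. The identity holds because exactly $(L-|j-k|)_+$ of these sets contain both $j$ and $k$.

Suppose $A$ has only frequencies $\le0$ and $B$ has only frequencies $\ge1$. If $A_I$ and $B_I$ are both non-zero, then $I$ contains $0$ and $1$, so (\ref{eq:angle}) applies to them. Otherwise it holds for them trivially. Summing over $I$ gives (\ref{eq:angle}) with $\omega\,d\xi$ in place of $d\sigma$. Since $\omega$ is bounded, the inequality extends to all such $A,B\in L^2$.

\emph{Step 3: the Helson--Szeg\H{o} argument.}
Every $\psi$ in the Hardy space $\calH^1$ with $\psi(0)=0$ factors as $\bar AB$, with $A,B$ as above and $|A|=|B|=|\psi|^{1/2}$. Therefore $|\int\psi\omega|\le\varrho\int|\psi|\omega$. By the Hahn--Banach theorem there is a function $\phi$ with $|\phi|\le\varrho$ and $\int\psi\omega=\int\psi\phi\omega$ for all these $\psi$. Hence $h=(1-\phi)\omega$ belongs to $\calH^\infty$.

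Let $W>0$ be the Poisson extension of $\omega$. Then $|h-W|\le\varrho W$ in the unit disc, so
$$(1-\varrho)W\le|h|\le2W\:,\qquad|\arg h|\le\pi\beta\:,\qquad\text{where }\beta=\tfrac1\pi\arcsin\varrho\:.$$
The function $h^{1/(2\beta)}$ has non-negative real part, and the Schwarz--Pick lemma gives $|h'/h|\le4\beta/(1-|z|^2)$. Let $w_0=1-1/L$ and $w=1-\delta$ with $1/L\le\delta\le1$. Integrating from $w$ to $w_0$ yields $|h(w_0)|\le(2L\delta)^{2\beta}|h(w)|$. On the other hand, the atom of $\sigma$ at $1$ gives
$$W(w_0)\ge\frac aM\sum_{|k|<L}\Big(1-\frac{|k|}L\Big)w_0^{|k|}\ge\frac{a\eta}{e}\:.$$
Thus $W(w)\ge c(L\delta)^{-2\beta}$.

Let $S$ be the Poisson extension of $\sigma$. The kernel $F_L$ is at most an absolute constant times the Poisson kernel at $w_0$, so $W(w)\le CS(ww_0)$. Since $\delta\le1-ww_0\le2\delta$, Harnack's inequality gives $S(ww_0)\le4S(w)$. Consequently,
\begin{equation}\label{eq:poisson}
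S(w)=(1-w^2)\int\frac{d\sigma(\xi)}{|1-\bar\xi w|^2}\ge c\,(L\delta)^{-2\beta}\:.
\end{equation}

\emph{Step 4: decay of $\hat\bv$.}
Let $\bk=(w^j)_{j<M}$. By (\ref{eq:inv}),
$$|V(w)|^2\int\frac{d\sigma(\xi)}{|1-\bar\xi w|^2}=\bk^*\bG^{-1}\bk\le\frac1{a(1-w^2)}\:.$$
Together with (\ref{eq:poisson}), this gives $|V(w)|^2\le C(L\delta)^{2\beta}$.

Now define $\by$ by $\hat\by(z)=(V(z)-V(w))/(z-w)$. Since $w^M\le1/2$, we have $|\hat\bk(\xi)|\ge1/(2|\xi-w|)$ on $\TT$. As $V$ vanishes at the nodes,
$$a\|\by\|_2^2\le\by^*\bG\by=|V(w)|^2\sum_k\frac{\alpha_k}{|\xi_k-w|^2}\le4|V(w)|^2\,\bk^*\bG\bk\le\frac{4b\,|V(w)|^2}{\delta}\:.$$
Also $\int|\xi-w|^{-2}d\xi\le1/\delta$. Hence $\int|V(\xi)|^2|\xi-w|^{-2}d\xi\le C|V(w)|^2/\delta$. If $|1-\xi|\ge\delta$, then $|\xi-w|\le2|1-\xi|$. We conclude that
$$\int_{|1-\xi|\ge\delta}|\hat\bv|^2\,d\xi\le C\,\delta^{-1}(L\delta)^{2\beta}\:.$$

Take $\delta=2^i/L\le1$ with $i\ge0$. By H\"older's inequality, the integral of $|\hat\bv|^q$ over $\{\delta\le|1-\xi|\le4\delta\}$ is at most
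$$C\delta^{1-q}(L\delta)^{q\beta}=CL^{q-1}\,2^{-iq(1/p-\beta)}\:.$$
These sets cover $\{|1-\xi|\ge1/L\}$, and the bounds are summable because $1/p>\beta$. On the remaining arc we use $|\hat\bv|\le\sqrt M\|\bv\|_2\le M/a$. Altogether $\int|\hat\bv|^q\le CM^{q-1}$, which is the claim. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:split}}\\
Write $\bT=\bT[\nu]$ and divide $\TT$ into $7M$ equal arcs $J$, each of length less than $1/M$. The maximum of $|\hat\bx|^2$ on an arc is at most its mean plus its variation there. Summing over the arcs gives
\begin{equation}\label{eq:sieve}
\sum_J\max_J|\hat\bx|^2\le(7M+4\pi M)\|\bx\|_2^2\le20M\|\bx\|_2^2\:.
\end{equation}
Call $J$ heavy if $\nu(J)>4/M$. Let $\nu''$ be the restriction of $\nu$ to the heavy arcs, and put $\bT''=\bT[\nu'']$ and $\bT'=\bT[\nu-\nu'']$. By (\ref{eq:sieve}), $\|\bT'\|\le80$. We will use that, if $\zeta_J$ is the center of $J$, then
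\begin{equation}\label{eq:dir}
\Big|\sum_{j<n}(\bar\zeta_J\xi)^j\Big|^2\ge n^2/2\qquad\text{for }\xi\in J\text{ and }n\le M\:.
\end{equation}

\emph{There are few heavy arcs.}
Scale $\nu''$ down on each heavy arc to have mass $4/M$ there, and call the result $\tilde\nu$. Then $\bT[\tilde\nu]\preceq\bT$ and $\|\bT[\tilde\nu]\|\le80$. Hence $\bT[\tilde\nu]\preceq\bI+80\tilde\bP$ for some orthogonal projector $\tilde\bP$ of rank $r$. For a heavy arc, test this inequality on $\bff_{\zeta_J}/\sqrt M$ and use (\ref{eq:dir}). This gives $2\le1+80\|\tilde\bP\bff_{\zeta_J}\|_2^2/M$. The $7M$ vectors $\bff_{\zeta_J}/\sqrt M$ form seven orthonormal bases, so at most $560r$ arcs are heavy.

\emph{On each arc, $\nu$ is concentrated near at most $r$ points.}
Let $n=\lfloor M/(r+1)\rfloor$. The vectors with
$$\hat\bx(z)=Q(z^n)\sum_{j<n}(\bar\zeta_Jz)^j\:,\qquad\deg Q\le r\:,$$
form a space of dimension $r+1$. One of them, with $\|Q\|_{L^2}=1$, therefore satisfies $\bx^*\bT\bx\le\|\bx\|_2^2=n$. By (\ref{eq:dir}), $\int_J|Q(\xi^n)|^2d\nu\le2/n$.

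Let $z_1,\dots,z_d$ be the zeros of $Q$, where $d\le r$. The normalization implies $|Q(z)|\ge\prod_i|z-z_i|/(1+|z_i|)$. Let $\zeta_{J,i}$ minimize $|\xi^n-z_i|$ over the closure of $J$. For $\xi\in J$ we then have
$$\frac{|\xi^n-z_i|}{1+|z_i|}\ge c\,n\,|\xi-\zeta_{J,i}|\:.$$
Indeed, if $|z_i|\ge2$ the left side is at least $1/3$. If $|z_i|<2$, use $2|\xi^n-z_i|\ge|\xi^n-\zeta_{J,i}^n|$. It follows that
\begin{equation}\label{eq:conc}
\int_J\prod_{i\le d}\big(M|\xi-\zeta_{J,i}|\big)^2\,d\nu\le C(r)/M\:.
\end{equation}

\emph{The decomposition.}
Let $n'=\lfloor M/(1680r^2)\rfloor$ and
$$\Phi(\xi)=\prod_{J\text{ heavy}}\ \prod_i\Big(1-\frac1{n'}\sum_{j<n'}(\bar\zeta_{J,i}\,\xi)^j\Big)\:.$$
There are at most $560r^2$ factors, so $\deg\Phi\le k:=\lfloor M/3\rfloor$. Each factor has modulus at most $\min(2,M|\xi-\zeta_{J,i}|)$, and its $L^2$ distance from $1$ is $1/\sqrt{n'}$. By telescoping and by (\ref{eq:conc}),
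\begin{equation}\label{eq:filter}
\|1-\Phi\|_{L^2}^2\le C(r)/M\:,\qquad\int|\Phi|^2\,d\nu''\le C(r)/M\:.
\end{equation}

Given $\bx$ with $|\hat\bx|\le\sqrt M$, put $\hat\bx_1=(2F_{2k}-F_k)*\hat\bx$ and $\bx_2=\bx-\bx_1$. Then $\bx_1$ is supported on $[0,2k)$ and $\bx_2$ on $(k,M)$. Moreover $|\hat\bx_1|\le3\sqrt M$ and $|\hat\bx_2|\le4\sqrt M$. The frequencies of $\Phi\hat\bx_1+\bar\Phi\hat\bx_2$ lie in $[0,M)$, so this function is the transform of a vector $\bx''\in\mathbb{C}^M$. With $\bx'=\bx-\bx''$, both required bounds follow from (\ref{eq:filter}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:env}}\\
For $t>0$, the set $\Sigma=\{|\hat\by|>t\sqrt M\}$ has measure at most $1/(t^2M)$. Outside it,
$$\int_{\TT\setminus\Sigma}|\hat\by|^2\le(t\sqrt M)^{2-q}\|\hat\by\|_{L^q}^q\le t^{2-q}K^q\:.$$
Parseval's identity and the Cauchy--Schwarz inequality give
$$|\by^*\bx|^2\le2\int_\Sigma|\hat\bx|^2+2t^{2-q}K^q\|\bx\|_2^2\:.$$
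Choose $t$ with $2t^{2-q}K^q=\epsilon$ and take $\bN=\bT[2\cdot1_\Sigma\,d\xi]$. Its trace is at most $2/t^2$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lm:two}}\\
Let $\bw_1,\dots,\bw_r$ be orthonormal leading eigenvectors of $\bT'$, so that $\bT'\preceq\bI+80\sum_k\bw_k\bw_k^*$. Put $\Omega=\sum_k|\hat\bw_k|^2$, which has integral $r$. Split the indices into two intervals of length at most $\lceil M/2\rceil$, and split $\bx=\bx_1+\bx_2$ accordingly.

Each $\bx_i$ has at least $M/2$ translates inside the window, and the quadratic form of $\bT'$ takes the same value on all of them. The squared inner products of $\bw_k$ with all integer translates of $\bx_i$ sum to $\int|\hat\bw_k|^2|\hat\bx_i|^2$. Averaging over the translates inside the window therefore gives
$$\bx_i^*\bT'\bx_i\le\|\bx_i\|_2^2+\frac{160}M\int|\hat\bx_i|^2\,\Omega\,d\xi\:.$$
Since $\bT'$ is PSD, $\bx^*\bT'\bx\le2\bx_1^*\bT'\bx_1+2\bx_2^*\bT'\bx_2$. Hence
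$$\bT'\preceq2\bI+320\sum_{i=1}^2\int\by_{i,\xi}\by_{i,\xi}^*\,\Omega(\xi)\,d\xi\:,$$
where $\by_{i,\xi}$ is the restriction of $\bff_\xi/\sqrt M$ to the $i^{th}$ interval.

The bound $|\hat\by_{i,1}(\xi)|\le M^{-1/2}\min(M,2/|1-\xi|)$ shows that $\by_{i,1}$ satisfies the hypothesis of Lemma \ref{lm:env} with $p=3$ and an absolute constant $K$. Apply that lemma with $\epsilon/(640r)$. Conjugate the result by $\mathrm{diag}(\bar\xi^{\,j})$, which preserves the Toeplitz structure and the trace, and integrate against $320\,\Omega$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}}\\
We may assume that $M$ is large in terms of $r,g,p$, since otherwise (\ref{eq:flat}) is trivial. After subtracting $\lambda_M\bI$, the matrix $\bT$ is PSD with $\lambda_r>0$ and $\lambda_r\ge g\lambda_{r+1}$. By the Hausdorff--Young inequality $\|\bu\|_p\le\|\hat\bu\|_{L^q}$ and the triangle inequality, it suffices to prove
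\begin{equation}\label{eq:goal}
\|\hat\bu\|_{L^q}\le CM^{1/p-1/2}
\end{equation}
for each of $r$ orthonormal leading eigenvectors $\bu$. Fix one of them and scale $\bT$ so that $\bT\bu=g\bu$. Then $\lambda_{r+1}\le1$. Let $\bT=\bT'+\bT''$ be the splitting of Lemma \ref{lm:split}, and note that $\lambda_{r+1}(\bT')\le1$.

\emph{Reduction to Lemma \ref{lm:core}.}
Suppose $\bN$ is a PSD Toeplitz matrix with $\tr\bN\le K$ and $\bT'\preceq(g-a)\bI+\bN$, where $a>0$. The Toeplitz matrix $\bG=g\bI-\bT'+\bN$ then satisfies
\begin{equation}\label{eq:G}
a\bI\preceq\bG\preceq g\bI+\bN\preceq(g+K)\bI\:,\qquad\bG\bu=\bT''\bu+\bN\bu\:.
\end{equation}
Let $\bx$ satisfy $|\hat\bx|\le\sqrt M$ on $\TT$. The measure which represents $\bN$ has mass at most $K/M$, and $|\hat\bu|\le\sqrt M$. Thus $|\bx^*\bN\bu|\le K$. Next, $\|\bT''\bu\|_2=\|g\bu-\bT'\bu\|_2\le g+80$ and $\bu^*\bT''\bu\le g$. With $\bx'$ and $\bx''$ from Lemma \ref{lm:split},
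$$|\bx^*\bT''\bu|\le(g+80)\|\bx'\|_2+\big(g\,(\bx'')^*\bT''\bx''\big)^{1/2}\le C(r,g)\:.$$
So $|\bx^*\bG\bu|\le C(r,g,K)$ for all such $\bx$. By the bipolar theorem, $\bG\bu/C(r,g,K)$ lies in the absolutely convex hull of the vectors $\bff_\zeta/\sqrt M$. Consequently, (\ref{eq:goal}) holds for every $p$ for which Lemma \ref{lm:core} applies to $\bG$.

\emph{First pass.}
Apply Lemma \ref{lm:two} with $\epsilon=(g-2)/2$. This gives a matrix $\bN$ as above with $a=(g-2)/2$ and $K=K(r,g)$. By (\ref{eq:G}), Lemma \ref{lm:core} applies with $L=\lfloor M/2\rfloor$ and some $\varrho=\varrho(r,g)<1$. Hence (\ref{eq:goal}) holds for some exponent $p_0(r,g)>2$, and it does so for each of the $r$ eigenvectors. By Lemma \ref{lm:env}, for every $\epsilon'>0$ there is a PSD Toeplitz matrix $\bN'$ with
\begin{equation}\label{eq:Penv}
\bP\preceq\epsilon'\bI+\bN'\:,\qquad\tr\bN'\le C(r,g,\epsilon')\:.
\end{equation}

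\emph{Second pass.}
Fix $0<\epsilon<1$. Since $\bT'\preceq\bT$, the quadratic form of $\bT'$ is at most $\|\cdot\|_2^2$ on $\calU^\perp$. Writing $\bx=(\bI-\bP)\bx+\bP\bx$, we get $(\bx^*\bT'\bx)^{1/2}\le\|\bx\|_2+9\|\bP\bx\|_2$. Using (\ref{eq:Penv}) with a small enough $\epsilon'$,
$$\bT'\preceq(1+\epsilon/2)\bI+81(1+2/\epsilon)\bP\preceq(1+\epsilon)\bI+\bN\:.$$
Here $\bN$ is PSD Toeplitz with $\tr\bN\le K=K(r,g,\epsilon)$, and we may take $K\ge1$. Form $\bG$ with this $\bN$ and $a=g-1-\epsilon$. By (\ref{eq:G}),
$$\frac1g\bI-\frac1{g^2}\bN\preceq(g\bI+\bN)^{-1}\preceq\bG^{-1}\preceq\frac{1}{g-1-\epsilon}\bI\:.$$

Let $L=\lfloor\epsilon M/(2K)\rfloor$. The diagonal of $\bN$ is constant, so every $2L\times2L$ principal submatrix of $\bN$ has trace, and hence norm, at most $\epsilon$. The corresponding submatrix of $\bG^{-1}$ therefore has condition number at most
$$\frac{g^2}{(g-\epsilon)(g-1-\epsilon)}\:.$$
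As $\epsilon\to0$ this tends to $g/(g-1)$, which equals $(1+\varrho)/(1-\varrho)$ for $\varrho=1/(2g-1)$. Given $p<1/\theta$, we can thus choose $\epsilon=\epsilon(g,p)$ so that Lemma \ref{lm:core} applies with this $p$ and $\eta=\epsilon/(4K)$. This proves (\ref{eq:goal}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}\\
\emph{Part (a) for $r=1$.}
Let $\lambda=2g-1=1/\sin\pi\theta$, so that $\lambda>3$. Define the symmetric Toeplitz matrix
$$\bE_{jk}=\begin{cases}\dfrac1{\pi(M-|j-k|)}&\text{if }|j-k|\ge M/2\:,\\[2mm]0&\text{otherwise.}\end{cases}$$
It only connects the first half of the window with the second half. If the second half is listed in reverse order, each element of the connecting block is either $1/(\pi(j+k+1))$ or $0$. Hilbert's inequality gives $\|\bE\|\le1$. Put
$$\bv=(\lambda\bI-\bE)^{-1}\one\:,\qquad\bT_1=\bI+\bE+\frac{\one\one^T}{\one^T\bv}\:.$$
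The Neumann series shows that $\bv(j)=\bv(M-1-j)\ge1/\lambda$. Also $\|\bv\|_2\le\sqrt M/(\lambda-1)$. The matrix $\bT_1$ is PSD Toeplitz, $\bT_1\bv=2g\,\bv$, and $\lambda_2(\bT_1)\le\|\bI+\bE\|\le2$. So $\bT_1$ has gap $g$ at rank one, and $\bv$ is its leading eigenvector.

Let $n=\lfloor M/4\rfloor$ and $\bH=\big(1/(\pi(j+k+1))\big)_{j,k<n}$. By positivity and symmetry, the vector $\bv_n$ of the first $n$ elements of $\bv$ satisfies $(\lambda\bI-\bH)\bv_n\ge\one$ element-wise. We compare it with the sequences $\varphi(j)=(j+1)^{-\theta}$ and $\psi(j)=(j+\frac12)^{-1/2}$. By convexity of the integrand,
$$(\bH\psi)(j)\le\frac1\pi\int_0^\infty\frac{x^{-1/2}\,dx}{x+j+\frac12}=\psi(j)\:.$$
By monotonicity,
$$\sum_{k\ge0}\frac{\varphi(k)}{\pi(j+k+1)}\ge\frac1\pi\int_1^\infty\frac{x^{-\theta}\,dx}{x+j+1}\ge\lambda\varphi(j)-\frac1{\pi(1-\theta)(j+1)}\ge\lambda\varphi(j)-\psi(j)\:.$$
The terms with $k\ge n$ contribute at most $n^{-\theta}/(\pi\theta)$. Therefore
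$$(\lambda\bI-\bH)\Big(\varphi-\frac{\psi}{\lambda-1}\Big)\le\frac{n^{-\theta}}{\pi\theta}\,\one\:.$$
The matrix $(\lambda\bI-\bH)^{-1}$ has non-negative elements, and $\psi/(\lambda-1)\le\varphi/\sqrt2$. Hence
$$\bv(j)\ge\frac{\pi\theta}4\Big(\frac n{j+1}\Big)^\theta\qquad\text{for }j<n\:.$$
Together with $\bv(j)\ge1/\lambda$, this proves (\ref{eq:profile}) for $\bu=\bv/\|\bv\|_2$. Summing the harmonic series gives the bound on $\|\bu\|_p$ at $p=1/\theta$. It persists for larger $p$ because $M^{-1/p}\|\bu\|_p$ increases with $p$.

\emph{Part (b) for $r=1$.}
Take $\bT_1$ to be the matrix (\ref{eq:corner}) and $\bv=\be_0+\be_{M-1}$.

\emph{Higher rank.}
In both cases $\hat\bv$ has $M-1$ distinct zeros in $\TT\setminus\{1\}$. For (a), this is Step 1 of the proof of Lemma \ref{lm:core} with $\bG=\lambda\bI-\bE$. Since $\hat\bv$ is real and has odd degree, the zeros consist of $-1$ and conjugate pairs. Choose a set $Z$ of $r-1$ zeros which is closed under conjugation, and let
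$$\bT=\bT_1+t\sum_{\xi\in Z}\bff_\xi\bff_\xi^*\:.$$
This is a real PSD Toeplitz matrix for $t>0$. The vectors $\bff_\xi$ are independent and orthogonal to $\bv$, so $\bv$ remains an eigenvector with eigenvalue $\lambda_1(\bT_1)$, and $\lambda_r(\bT)\ge\lambda_1(\bT_1)$ for large $t$. By interlacing, $\lambda_{r+1}(\bT)\le\lambda_2(\bT_1)$. Thus $\bT$ has the required gap at rank $r$, and its dominant subspace is spanned by $\bv$ and the $\bff_\xi$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:rpe}}\\
\emph{Lower bounds.}
Fix $2<p<1/\theta$. For a unit vector $\bu\in\calU$ and a set $\calI_s$ of at most $m$ indices, Theorem \ref{thm:upper} and H\"older's inequality give
\begin{equation}\label{eq:three}
\|\bu\|_\infty\le CM^{\frac1p-\frac12}\:,\qquad
\sum_{j\in\calI_s}|\bu(j)|\le Cm^{1-\frac1p}M^{\frac1p-\frac12}\:,\qquad
\|\bu\|_1\ge c\sqrt M\:.
\end{equation}
The last bound follows by interpolating the $\ell_2$-norm between the $\ell_1$-norm and the $\ell_p$-norm. Hence $\mu(\bU)\le CM^{1/p-1/2}$ and $\gamma(\bU)\le CM^{-1/2}$. For large $M$ this gives $m_1\ge cM^{1-2/p}$ and $m_3\ge cM^{1-1/p}$.

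Suppose $\bs$ is supported on $\calI_s$ and its non-zero elements have magnitude $\tau$. The second bound in (\ref{eq:three}) gives $\|\bP\bs\|_2\le C\tau m^{1-1/p}M^{1/p-1/2}$. The first then gives $\|\bP\bs\|_\infty\le C\tau m^{1-1/p}M^{2/p-1}$. Since $\bx-\bP\bx=\bs-\bP\bs$, the ranking is correct when this quantity is less than $\tau/2$. Thus $m_2\ge cM^{(1-2/p)/(1-1/p)}$. Letting $p\to1/\theta$ yields the first three exponents as lower bounds.

If $m\le cM$, then (\ref{eq:three}) shows that $\sum_{j\in\calI_s}|\bu(j)|<\|\bu\|_1/2$ for every non-zero $\bu\in\calU$. This implies $\|\bs-\bu\|_1>\|\bs\|_1$ for every $\bs$ supported on $\calI_s$. So $cM\le m_4\le M$.

\emph{Upper bounds.}
Use the matrix and the vector $\bu$ of Theorem \ref{thm:lower}(a). Then $\mu(\bU)\ge cM^{\theta-1/2}$, and $\gamma(\bU)\ge M^{-1/2}$ always holds. Hence $m_1\le CM^{1-2\theta}$ and $m_3\le CM^{1-\theta}$.

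It remains to treat the closed-form method. Fix a small $\epsilon>0$ and write $\bP=\bu\bu^T+\bP'$. If $r=1$ then $\bP'=0$. Otherwise $\bP'$ projects onto the range of a PSD Toeplitz matrix of rank $r-1$, which has every gap at that rank. Theorem \ref{thm:upper} and (\ref{eq:profile}) give
$$cM^{-1/2}\le\bu(j)\le CM^{\theta+\epsilon-1/2}\:,\qquad|\bP'_{jk}|\le CM^{\epsilon-1}\:.$$

Since $\bP$ commutes with time reversal, we may place the anomalies at the start of the window. Let $\bs_m$ be the indicator of $\{0,\dots,m-1\}$, and let $R_m=1-(\bP\bs_m)(0)$. By (\ref{eq:profile}), $\bu(0)\,\bu^T\bs_m\ge cM^{2\theta-1}m^{1-\theta}$ for $m\le M/2$. This is at least $2$ for some $\bar m\le CM^{(1-2\theta)/(1-\theta)}$. For $m\le\bar m$,
$$\|\bP'\bs_m\|_\infty\le CM^{\epsilon-\theta/(1-\theta)}=o(1)\:.$$
So $R_0=1$ and $R_{\bar m}<0$, while consecutive values of $R_m$ differ by at most $CM^{2\theta+2\epsilon-1}$. For some $1\le m\le\bar m$, the residual at the corrupted index $0$ therefore satisfies
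$$|R_m|\le CM^{2\theta+2\epsilon-1}\:.$$
For this $m$ we have $\bu(0)\,\bu^T\bs_m\ge1/2$. At every clean index $j$, the residual is consequently
$$|(\bP\bs_m)(j)|\ge\frac{\bu(j)}{2\bu(0)}-\|\bP'\bs_m\|_\infty\ge cM^{-\theta-\epsilon}\:,$$
provided that $2\epsilon<\theta/(1-\theta)-\theta$. Since $\theta<1/6$, this exceeds $|R_m|$ for large $M$. Hence $m_2<\bar m$.

Finally, the smallest residual occurs only at corrupted indices. For every $n_s<M$, the retained set $\calI$ thus contains a corrupted index. As $\bu$ is positive, the restrictions to $\calI$ satisfy $\bu_\calI^T(\bs_m)_\calI>0$, and so $\bU_\calI^T(\bs_m)_\calI\ne0$. Therefore $\ba$ does not solve the least squares problem on $\calI$. \hfill$\square$

\end{document}
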